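# Long Memory in the Quasi-Natural Gradient Method: A Sharp Stability Threshold and a Conditioning Lower Bound for Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-natural gradient (QNG) method of He, Zheng, Zhou, and Chen builds a Fisher approximation from its $l$ most recent rank-one updates. We show that this truncation can fail even when $l$ far exceeds the dimension, so that rank is no obstacle. The scores are independent Gaussian vectors, as in full-batch linear least squares. As $l\to\infty$ with the Fisher and the damping fixed, the approximation follows a matrix delay equation with a unique equilibrium. We give an explicit stability criterion and prove that, outside a discrete set of damping values, it decides whether the approximation settles. A stable equilibrium improves the condition number by less than a universal constant $\kappa_*\approx13.28$, and this constant is sharp. A time-reversal argument gives a second bound, valid for every memory and damping. In two dimensions it shows that the long-run geometric mean of the improvement is $O(l^2)$, however ill-conditioned the Fisher is.

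**Key words.** natural gradient, limited memory, Fisher information matrix, delay equation, lower bound

**AMS subject classifications.** 90C53, 65K05, 34K20

## 1. Introduction

Consider fitting a statistical model by minimizing an average of negative log-likelihoods,

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1N\sum_{i=1}^Nf(\theta;\xi_i).$$

The natural gradient method [1] preconditions the gradient with the inverse of the Fisher information matrix $B$. Given score vectors $v_t$ with second moment $B$, one can estimate the Fisher by the moving average

$$V_{t+1}=(1-c)V_t+c\,v_tv_t^T.\tag{1.1}$$

He, Zheng, Zhou, and Chen [8] write a square root of $V_t$ as a product with one factor per iteration. Their QNG method keeps only the last $l$ factors, which gives an approximation $\tilde V_t$. They recommend fixing the damping parameter $s=(1-c)^l$, called $s_f$ in [8], and choosing $l$ separately.

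When $l$ is much smaller than $n$, the accuracy of $\tilde V_t$ is limited by rank [7]. This paper asks how far QNG improves once that limit is removed. One might expect a long memory and a small damping to recover the natural gradient. For independent Gaussian scores we prove two obstructions.

The first concerns $l\to\infty$ with $B$ and $s$ fixed. The matrix $\tilde V_t$ initially approaches an explicit equilibrium $V_*$, and $V_*\to B$ as $s\to0$. However, $V_*$ can be stable only if its condition number is less than

$$\kappa_*=e^{2\delta_*}\approx13.28,\qquad\text{where }\delta_*e^{\delta_*}=3\pi/2.\tag{1.2}$$

This constant is sharp. In the unstable case, apart from a discrete set of values of $s$, the approximation does not settle at any matrix.

The second obstruction holds for all $l$ and $s$, whether or not the approximation settles. In the plane, QNG improves the condition number by a factor $O(l^2)$ in long-run geometric mean. Reducing a condition number $\kappa$ to a constant in this sense therefore takes $\Omega(\sqrt\kappa)$ stored vectors, while (1.1) does so with three stored numbers. In higher dimensions we prove a corresponding bound for the $\omega$-condition number.

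Section 2 specifies the algorithm and the model. Section 3 treats the long-memory limit, and section 4 proves the bound for every memory. Related work is discussed in section 5 and open questions in section 6. The lemmas are proved in the appendices.

**Notation.** Norms are Euclidean or spectral, and $\log^+x=\max\{\log x,0\}$. For a matrix $M$ with positive eigenvalues, $\kappa(M)$ is the ratio of the extreme eigenvalues and

$$\omega(M)=\frac{\operatorname{tr}M/n}{(\det M)^{1/n}}\le\kappa(M).$$

For a real sequence, $\langle x_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t<T}x_t$.

## 2. Algorithm and model

We number iterations from $0$. Given $l\ge1$ and $s\in(0,1)$, set $c=1-s^{1/l}$. Algorithm 2.2 of [8] computes

$$\tilde A_t=K_{\max\{t-l,0\}}\cdots K_{t-1},\qquad q_t=\tilde A_t^{-1}v_t,\qquad K_t=\big((1-c)I+c\,q_tq_t^T\big)^{1/2}.$$

It preconditions the stochastic gradient with the inverse of $\tilde V_t=\tilde A_t\tilde A_t^T$.

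*Assumption 1.* The scores $v_t$ are independent $N(0,B)$ vectors, where $n\ge2$ and $B$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.

This holds exactly for full-batch linear regression. It also holds, for every minibatch size, when $f(\theta;\xi_i)=\frac12\|\xi_i-X\theta\|^2$ and $B=X^TX\succ0$. In both cases the score is a fixed linear image of the Gaussian noise that QNG samples. It therefore depends on neither the iterates nor the step sizes, and $B$ is also the Hessian. The recursion commutes with orthogonal changes of basis, so we take $B=\operatorname{diag}(\lambda_i)$.

To remove scalar factors, put

$$w_t=(s^{-1/l}-1)^{1/2}s^{-\min\{t,l\}/(2l)}v_t,$$

with $w_t=0$ for $t<0$. The recursion becomes

$$p_t=G_t^{-1}w_t,\quad L_t=(I+p_tp_t^T)^{1/2},\quad G_{h,t}=L_h\cdots L_{t-1},\quad G_t=G_{t-l,t},\tag{2.1}$$

and $\tilde V_t=s^{\min\{t,l\}/l}G_tG_t^T$. Every $G_{h,t}^{-1}$ has norm at most one. For $t\ge l$, the covariance of $w_t$ is $\Sigma=(s^{-1/l}-1)B/s$.

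The cause of the failure is visible in the identity

$$G_{t+1}G_{t+1}^T=L_{t-l}^{-1}\big(G_tG_t^T+w_tw_t^T\big)L_{t-l}^{-1}.$$

The discarded factor was computed from a whitened score, but its removal acts in the original coordinates. Removing it therefore tilts the approximation, with a delay of $l$ iterations.

We will need the following additive replacement for the product bound in [8, Lemma 3.1].

**Lemma 2.1.** *For any sequence of scores, $\|G_t\|^2\le1+\sum_{k=t-l}^{t-1}\|w_k\|^2$.*

*Proof.* See Appendix A. ∎

## 3. Stability under long memory

In this section $B$ and $s$ are fixed and $l\to\infty$. Constants may depend on $B$ and $s$. Set

$$\gamma=\log(1/s),\qquad\Omega=\frac{\gamma B}{2s},\qquad\Omega(u)=\frac\gamma2e^{\gamma\min\{u,1\}}B,\qquad\eta=l^{-2/5}.$$

Then $\Omega(u)=\Omega$ for $u\ge1$, and $\mathbb Ew_tw_t^T=2\Omega(t/l)/l+O(l^{-2})$.

### 3.1. The limiting equation

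Let $P_t=G_t^{-1}\Omega(t/l)G_t^{-T}$ for $t\ge0$ and $P_t=0$ otherwise. Write $P(u)=P_{\lfloor lu\rfloor}$, so that $0\preceq P(u)\preceq\|\Omega\|I$. Define $\Phi(u',u)$ by

$$\partial_u\Phi(u',u)=\Phi(u',u)P(u),\qquad\Phi(u',u')=I.$$

Abbreviate $\Phi(u)=\Phi(u-1,u)$ and $\Phi_{h,t}=\Phi(h/l,t/l)$. The functions $\Phi(u)^{\pm1}$ are bounded and Lipschitz, with deterministic constants. Finally, set

$$Z_{h,t}=\Phi_{h,t}G_{h,t}^{-1}-I,\qquad N_k=\tfrac12\big(w_kw_k^T-\mathbb Ew_kw_k^T\big).$$

**Lemma 3.1.** *Under Assumption 1, for $t-l\le h\le t$,*

$$Z_{h,t}=-\sum_{k=h}^{t-1}\Phi_{h,k}G_k^{-1}N_kG_k^{-T}G_{h,k}^{-1}+R_{h,t},\tag{3.1}$$

*where $R_{h,t}=O(1/l)$ in $L^q$ for every finite $q$. Let $J\subset[0,\infty)$ be a deterministic interval of length at most $l$. There is an event $\mathcal G_J$ of probability $1-O(1/l)$, uniformly in $J$, on which*

$$\|Z_{h,t}\|\le\eta,\qquad G_{h,t}^{\pm1}=\Phi_{h,t}^{\pm1}+O(\eta),$$

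$$P(u)=\Phi(u)^{-1}\Omega(u)\Phi(u)^{-T}+O(\eta)\tag{3.2}$$

*whenever $u\in J$, $t=\lfloor lu\rfloor$, and $t-l\le h\le t$.*

*Proof.* See Appendix B. ∎

Without its error term, (3.2) is a delay equation for $P$. A constant symmetric solution $A$ for $u\ge1$ satisfies $Ae^{2A}=\Omega$. The unique equilibrium and the corresponding Fisher approximation are therefore

$$A=\operatorname{diag}(a_i),\qquad a_ie^{2a_i}=\frac{\gamma\lambda_i}{2s},\qquad V_*=se^{2A}.$$

Note that $V_*^{-1}B=2A/\gamma\to I$ as $s\to0$.

To linearize, write $x=P-A$ and $|x|_u=\sup_{[u-1,u]}\|x\|$. Duhamel's formula gives $\Phi(u)=e^A(I+Y)+O(|x|_u^2)$, where

$$Y=\int_0^1e^{-\tau A}x(u-\tau)e^{\tau A}\,d\tau.$$

The first-order part of $\Phi^{-1}\Omega\Phi^{-T}$ is $-YA-AY^T$. Hence

$$\Phi(u)^{-1}\Omega\Phi(u)^{-T}=A-(g*x)(u)+O(|x|_u^2).\tag{3.3}$$

The convolution is entrywise, with kernels supported on $[0,1]$:

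$$g_{ij}(\tau)=a_ie^{(a_i-a_j)\tau}+a_je^{(a_j-a_i)\tau}.$$

Stability is governed by the zeros of

$$\chi_{ij}(z)=1+\int_0^1g_{ij}(\tau)e^{-z\tau}\,d\tau.$$

For $i\le j$, put $\delta=a_i-a_j$, $S=a_ie^\delta-a_je^{-\delta}$, and $D=a_ie^\delta+a_je^{-\delta}$. Define

$$\Theta_{ij}=S+\arctan\frac S{a_i+a_j}+\arctan\frac\delta D,\qquad\Theta=\max_{i\le j}\Theta_{ij}.\tag{3.4}$$

**Lemma 3.2.** *The function $\chi_{ij}$ has a zero with positive real part if and only if $\Theta_{ij}>2\pi$. It has a zero on the imaginary axis if and only if $\Theta_{ij}\in\{2\pi,4\pi,\dots\}$.*

*Proof.* See Appendix C. ∎

*Assumption 2.* No $\Theta_{ij}$ belongs to $\{2\pi,4\pi,\dots\}$.

For a given $B$, this excludes only isolated values of $s$. Indeed, $\Theta_{ij}=0$ if $\lambda_i=\lambda_j$. Otherwise $\Theta_{ij}$ is analytic in $s$, and

$$\Theta_{ij}\ge S=\sqrt{a_ia_j}\,\Big(\sqrt{\lambda_i/\lambda_j}-\sqrt{\lambda_j/\lambda_i}\Big)\to\infty\quad\text{as }s\to0.\tag{3.5}$$

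**Lemma 3.3.** *Under Assumption 2, for each $C_0$ there are $\epsilon_0,\beta,C_1>0$ with the following property. Suppose $\|x\|\le\epsilon_0$ on $[u_0-1,u_1]$ and*

$$\|x(u)+(g*x)(u)\|\le C_0(\eta+|x|_u^2)\quad\text{on }[u_0,u_1].$$

*Then, on $[u_0,u_1]$,*

$$\|x(u)\|\le C_1\big(\eta+|x|_{u_0}e^{-\beta(u-u_0)}+|x|_{u_1}e^{-\beta(u_1-u)}\big).$$

*If $\Theta<2\pi$, the last term can be omitted.*

*Proof.* See Appendix D. ∎

### 3.2. The threshold

The criterion (3.4) governs the algorithm itself, run from its standard initialization.

**Theorem 3.4.** *Suppose Assumption 1 holds. Fix $B$ and $s$, and let $l\to\infty$.*

*(a) For each $u>0$, the matrix $\tilde V_{\lfloor lu\rfloor}$ converges in probability to a deterministic limit. This limit tends to $V_*$ as $u\to\infty$.*

*(b) If $\Theta<2\pi$, there is a constant $C$ such that*

$$\mathbb P\big[\|\tilde V_t-V_*\|\le Cl^{-2/5}\text{ for all }t\in[Cl\log l,\ l^2]\big]\to1.$$

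*(c) If $\Theta>2\pi$ and Assumption 2 holds, there are constants $\epsilon,C>0$ such that*

$$\sup_{t_0\ge0}\mathbb P\big[\|\tilde V_t-\tilde V_{t_0}\|\le\epsilon\text{ for all }t\in[t_0,\ t_0+Cl\log l]\big]\to0.$$

*Proof.* (a) Equation (3.2) without its error term has a diagonal solution $P^\circ$. Its $i$th entry $\mu$ vanishes for $u<0$ and satisfies

$$\mu(u)=\Omega_{ii}(u)\exp\Big(-2\int_{u-1}^u\mu\Big),\qquad u\ge0.$$

On each successive unit interval this is a separable differential equation for $\int_0^u\mu$. The solution exists for all $u\ge0$, with $0<\mu\le\Omega_{ii}$.

For $u>1$ we have $\mu'(u)=2\mu(u)(\mu(u-1)-\mu(u))$. By variation of constants, each value of $\mu$ on $[k,k+1]$, $k\ge1$, is an average of its values on $[k-1,k]$. This average gives weight at least $e^{-2\Omega_{ii}}$ to $\mu(k)$. The ranges of $\mu$ on successive unit intervals are thus nested and shrink geometrically. So $\mu$ converges, and the limit must be $a_i$.

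On $\mathcal G_{[0,l]}$, equation (3.2) gives

$$\|P(u)-P^\circ(u)\|\le O(\eta)+O(1)\int_{u-1}^u\|P-P^\circ\|.$$

By Gronwall's inequality, $P-P^\circ=O(\eta)$ on every fixed interval. Since $G_{\lfloor lu\rfloor}=\Phi(u)+O(\eta)$, part (a) follows.

(b) Work on $\mathcal G_{[0,l]}$. Equations (3.2) and (3.3) supply the inequality required in Lemma 3.3. By the proof of (a), we can fix $u_0\ge2$ so that, for large $l$,

$$|x|_{u_0}\le\epsilon_0\quad\text{and}\quad C_1(\eta+|x|_{u_0})\le\epsilon_0/2.$$

As long as $\|x\|\le\epsilon_0$, the lemma improves this bound to $\epsilon_0/2$. The jumps of $P$ are $O(\eta)$ by (3.2). Induction over the iterations therefore shows that the lemma applies up to $u=l$. Thus $\|x(u)\|=O(\eta+e^{-\beta u})$, which proves (b).

(c) Let $J=[t_0/l,\ t_0/l+C\log l]$. Let $\mathcal H$ be the intersection of $\mathcal G_J$ with the event in (c). We show that $\mathbb P[\mathcal H]\to0$. All estimates below are uniform in $t_0$.

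*Step 1: a nearly constant approximation must be near equilibrium.* Take $l$ large enough that $\eta\le\epsilon$, and work on $\mathcal H$, away from a bounded neighborhood of the ends of $J$. Put $V=\tilde V_{t_0}/s\succeq I$. Then $\Phi\Phi^T=V+O(\epsilon)$. From $\Phi'(u)=\Phi(u)P(u)-P(u-1)\Phi(u)$ and (3.2),

$$(\Phi\Phi^T)'(u)=2\Omega-P(u-1)V-VP(u-1)+O(\epsilon).$$

Average this identity over an interval of length $\sqrt\epsilon$. By (3.2), $P$ varies by $O(\sqrt\epsilon)$ on such an interval. Hence

$$P(u-1)V+VP(u-1)=2\Omega+O(\sqrt\epsilon).$$

The map $X\mapsto XV+VX$ expands the Frobenius norm by at least two. Therefore $P(u)=\bar P+O(\sqrt\epsilon)$, where $\bar P\succeq0$ is one of the values of $P$.

It follows that $\Phi=e^{\bar P}+O(\sqrt\epsilon)$, and (3.2) gives $\bar Pe^{2\bar P}=\Omega+O(\sqrt\epsilon)$. The map $X\mapsto Xe^{2X}$ is a homeomorphism of the positive semidefinite cone. Thus $\|x\|\le\epsilon_0$ if $\epsilon$ is small enough. Taking $C\ge2/\beta$ and applying Lemma 3.3, we obtain $x=O(\eta)$ on the middle half of $J$.

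*Step 2: the linearized equation with noise.* Let $[u_0,u_1]$ be the middle third of $J$, with endpoints rounded to multiples of $1/l$. Call a random quantity $X$ *negligible* if $\mathbb E[\|X\|\mathbf 1_{\mathcal H}]=O(\eta^2)$.

Take $u\in[u_0,u_1]$, $t=\lfloor lu\rfloor$, and $Z=Z_{t-l,t}$. The identity $G_t^{-1}=\Phi_{t-l,t}^{-1}(I+Z)$ and (3.3) give, on $\mathcal H$,

$$x(u)+(g*x)(u)=e^{-A}(Z\Omega+\Omega Z^T)e^{-A}+O(\eta^2).\tag{3.6}$$

Put $\tau=(t-k)/l$. On $\mathcal H$, the coefficients in (3.1) satisfy

$$\Phi_{t-l,k}=e^{(1-\tau)A}+O(\eta),\quad G_{t-l,k}^{-1}=e^{-(1-\tau)A}+O(\eta),\quad G_k^{-1}=e^{-A}+O(\eta).$$

Replace these coefficients by their leading terms. To bound the error, multiply its $k$th summand by the indicator that the three estimates hold for that $k$. This changes nothing on $\mathcal H$, and the indicator depends only on scores before time $k$. The result is a martingale sum of $L^2$ norm $O(\eta l^{-1/2})$, so the error is negligible.

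Consequently, with $\Xi_k=e^{-A}N_ke^{-A}$, equation (3.6) becomes

$$x_{ij}(u)+(g_{ij}*x_{ij})(u)=-\sum_kg_{ij}(u-k/l)(\Xi_k)_{ij}+\text{negligible},\tag{3.7}$$

uniformly in $u$. Replacing $t/l$ by $u$ in the kernel costs only $O(1/l)$ in $L^1$.

*Step 3: the noise excites an unstable mode.* By Lemma 3.2, choose $i<j$ and $z$ with $\operatorname{Re}z>0$ and $\chi_{ij}(z)=0$. Take $C\ge3/\operatorname{Re}z$. Multiply (3.7) by $e^{-z(u-u_0)}$ and integrate over $[u_0,u_1]$.

Because $\chi_{ij}(z)=0$, the values of $x_{ij}$ on $[u_0,u_1-1]$ cancel. The noise from that interval contributes

$$W=\sum_{u_0\le k/l\le u_1-1}e^{-z(k/l-u_0)}(\Xi_k)_{ij}.$$

Terms from $[u_1-1,u_1]$ carry a factor $O(1/l)$ and are negligible. Terms from before $u_0$ are determined by scores before time $lu_0$. Hence $W-\Pi$ is negligible for some $\Pi$ independent of $W$.

The variables $(\Xi_k)_{ij}$ are independent. Each is $(1+O(1/l))\sqrt{a_ia_j}/l$ times a product of two independent standard normals. By Lyapunov's central limit theorem, $\sqrt l\operatorname{Re}W$ tends to a centered normal law of variance

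$$a_ia_j\int_0^\infty(\operatorname{Re}e^{-zu})^2\,du>0.$$

Independence and Markov's inequality now give

$$\mathbb P[\mathcal H]\le\sup_{y\in\mathbb R}\mathbb P\big[|\operatorname{Re}W-y|\le l^{-3/5}\big]+O(\eta^2l^{3/5})\to0.\qquad∎$$

**Corollary 3.5.** *If $\Theta<2\pi$, then*

$$\frac{\kappa(B)}{\kappa(V_*^{-1}B)}=\kappa(V_*)<\kappa_*.$$

*For every $n\ge2$ and $s\in(0,1)$, the supremum of this ratio over matrices $B$ with $\Theta<2\pi$ equals $\kappa_*$.*

*Proof.* Put $a=a_1$, $b=a_n$, and $\delta=a-b$. Since $V_*^{-1}B=2A/\gamma$, both expressions equal $e^{2\delta}$.

Suppose $\delta\ge\delta_*$, so in particular $\delta>1$. Then

$$S=\delta e^\delta+2b\sinh\delta\ge3\pi/2+2b.$$

Using $D\ge a\cosh\delta$, we also have

$$0\le\frac{a+b}S-\frac\delta D=\frac{4ab\cosh\delta}{SD}\le\frac{4b}S<b.$$

The arctangent is 1-Lipschitz, so

$$\Theta_{1n}=S+\frac\pi2-\arctan\frac{a+b}S+\arctan\frac\delta D>S+\frac\pi2-b>2\pi.$$

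This proves the bound.

For sharpness, fix $\delta\in(0,\delta_*)$ and choose $B$ so that $a_1=\delta+b$ and $a_2=\dots=a_n=b$. As $b\to0$, we have $\Theta\to\delta e^\delta+\pi/2<2\pi$. ∎

*Remarks.* Unless $B$ is a multiple of the identity, (3.5) gives $\Theta>2\pi$ for all small $s$. The limit that makes $V_*$ approach the Fisher therefore also makes it unstable. The instability lies entirely in the off-diagonal entries. An analysis that treats the factors as commuting would see only the convergence in part (a).

## 4. Conditioning for every memory

Theorem 3.4 leaves open whether a moving approximation could still be a good preconditioner. We now bound its quality for arbitrary $l$ and $s$.

The argument reads (2.1) in both directions of time. Forward in time, a good preconditioner makes $p_t$ nearly isotropic given the past. Backward in time, the later vectors determine

$$y_t=L_{t+1}\cdots L_{t+l-1}p_{t+l},\qquad\text{and}\qquad L_ty_t=w_{t+l}.\tag{4.1}$$

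If $B$ is ill-conditioned, this confines $p_t$ to a thin set. A path cannot be much more predictable backward than forward, so the preconditioner cannot be good.

Let $r=\lceil n/2\rceil$ and $m=n-r$. Split a vector as $z=(z',z'')\in\mathbb R^r\times\mathbb R^m$. Let $\nu=\Sigma_{rr}$, let $\varphi$ be the density of $w_t''$ for $t\ge l$, and let $\sigma_r$ be the area of the unit sphere in $\mathbb R^r$. For $p,y\in\mathbb R^n$, define

$$z=\big((I+pp^T)^{1/2}-I\big)y,\qquad\zeta=\frac{l\|z\|^2}{\sqrt\nu\,\|z'\|},$$

$$Q(p\mid y)=\frac{\|z\|^n\min\{\zeta,1/\zeta\}\,\varphi(y''+z'')}{16\,\sigma_r\|p\|^n\|z'\|^r}.$$

Set $Q=0$ where $z'=0$.

**Lemma 4.1.** *For every $y$, $\int Q(p\mid y)\,dp\le1$.*

*Proof.* See Appendix E. ∎

The bound involves the ratio of the mean eigenvalue to the median eigenvalue,

$$\rho=\frac{\operatorname{tr}B}{n\lambda_r}\ge\frac12.$$

We have $\rho\le1$ whenever $\lambda_1=\lambda_r$. This includes every $B$ in the plane.

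**Theorem 4.2.** *Under Assumption 1, for every $l\ge1$ and $s\in(0,1)$, with probability 1,*

$$\Big\langle\log\frac{\omega(B)}{\omega(\tilde V_t^{-1}B)}\Big\rangle\le\log\big(e^{12}\rho\,l\sqrt n\big).\tag{4.2}$$

*In particular, for $n=2$,*

$$\Big\langle\log\frac{\kappa(B)}{\kappa(\tilde V_t^{-1}B)}\Big\rangle\le\log\big(2e^{24}l^2\big).\tag{4.3}$$

*Proof.* For $t\ge l$, the conditional law of $p_t$ given the past is $N(0,\Sigma_t)$, where $\Sigma_t=G_t^{-1}\Sigma G_t^{-T}$. Denote its density by $f_t$, and put $\omega_t=\omega(\Sigma_t)=\omega(\tilde V_t^{-1}B)$. Lemma 2.1, concavity of the logarithm, and the strong law give

$$\langle\log\|G_t\|^2\rangle\le\log(1+l\operatorname{tr}\Sigma).\tag{4.4}$$

Since $\omega_t\ge\omega(B)/\|G_t\|^2$, this proves (4.2) when $l\operatorname{tr}\Sigma<1$. Assume from now on that $l\operatorname{tr}\Sigma\ge1$.

*Step 1: comparison of path densities.* Given the scores before time $l$, the vector $(p_l,\dots,p_{T+l-1})$ has density $\prod_tf_t(p_t)$. Compare this with

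$$\prod_{t=l}^{T-1}Q(p_t\mid y_t)\prod_{t=T}^{T+l-1}\phi(p_t),$$

where $\phi$ is the standard normal density on $\mathbb R^n$. Integrating over $p_l,p_{l+1},\dots$ in that order and using Lemma 4.1 shows that this function has total mass at most one. Its ratio to the true density therefore has expectation at most one.

By Markov's inequality and the Borel–Cantelli lemma, the ratio is eventually at most $T^2$. The last $l$ factors contribute $o(T)$ to its logarithm, because

$$|\log\phi(p_t)|+|\log f_t(p_t)|=O\Big(1+\sum_{k=t-l}^t\|w_k\|^2\Big),$$

with a constant independent of $t$. Hence, almost surely,

$$\Big\langle\log\frac{Q(p_t\mid y_t)}{f_t(p_t)}\Big\rangle\le0.\tag{4.5}$$

*Step 2: a bound on $\zeta$.* Let $z_t,\zeta_t$ correspond to $(p_t,y_t)$. Put $b_t=(1+\|p_t\|^2)^{1/2}$ and $\hat p_t=p_t/\|p_t\|$. By (4.1),

$$y_t+z_t=w_{t+l},\qquad z_t=(1-1/b_t)(\hat p_t^Tw_{t+l})\hat p_t.$$

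Since $\hat p_t^T\Sigma\hat p_t\ge\nu\|\hat p_t'\|^2$, we obtain

$$\zeta_t\ge l(1-1/b_t)|X_t|,\qquad X_t=\frac{\hat p_t^Tw_{t+l}}{(\hat p_t^T\Sigma\hat p_t)^{1/2}}.$$

Each $X_t$ is standard normal given the scores before time $t+l$, so the $X_t$ are independent. Also $(1-1/b_t)^{-1}\le2(1+\|p_t\|^{-2})$ and $\|p_t\|\ge\|w_t\|/\|G_t\|$. Lemma 2.1 therefore gives

$$\frac1{\zeta_t}\le\frac{2\big(1+\sum_{k=t-l}^t\|w_k\|^2\big)}{l\operatorname{tr}\Sigma}\cdot\frac{\operatorname{tr}\Sigma}{\|w_t\|^2}\cdot\frac1{|X_t|}.$$

We bound the mean of $\log^+$ of each factor.

- The first factor has mean at most $6$, so it contributes at most $\log7$.
- The third contributes at most $\sqrt{2/\pi}\int_0^1\log(1/x)\,dx=\sqrt{2/\pi}$.
- The reciprocal of the second is a convex combination of squared standard normals. By convexity of $x\mapsto\log^+(1/x)$, it contributes at most $2\sqrt{2/\pi}$.

The strong law for finitely dependent sequences yields

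$$\langle\log^+(1/\zeta_t)\rangle\le\log7+3\sqrt{2/\pi}<4.34.\tag{4.6}$$

*Step 3: evaluation of the likelihood ratio.* Since $r\ge m\ge1$,

$$\frac{\|z\|^n}{\|z'\|^r}\min\{\zeta,1/\zeta\}\ge\Big(\frac{\sqrt\nu}l\Big)^m\min\{1,\zeta\}^{m+1}.$$

Substituting the two Gaussian densities gives

$$\begin{aligned}\log\frac{Q(p_t\mid y_t)}{f_t(p_t)}\ge{}&-\frac n2\log(n\omega_t)+\frac12\sum_{i>r}\log\frac{\lambda_r}{l^2\lambda_i}+\frac r2\log(2\pi)-\log(16\sigma_r)\\&-(m+1)\log^+\frac1{\zeta_t}-\frac n2\log\frac{\|p_t\|^2}{\operatorname{tr}\Sigma_t}+\frac12E_t,\end{aligned}$$

where $E_t=w_t^T\Sigma^{-1}w_t-\sum_{i>r}(w_{t+l})_i^2/\Sigma_{ii}$.

The averages of $E_t$ converge to $r$. The variables $\|p_t\|^2/\operatorname{tr}\Sigma_t-1$ are martingale differences with variance at most two, so their averages tend to zero. Thus $\langle\log(\|p_t\|^2/\operatorname{tr}\Sigma_t)\rangle\le0$.

Combine these facts with (4.5), (4.6), and the elementary bounds $\sigma_r\le r(2\pi e/r)^{r/2}$ and $r\log(n/r)\le m$. The result is

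$$\langle-\log\omega_t\rangle\le\frac mn\log(nl^2)-\frac1n\sum_{i>r}\log\frac{\lambda_r}{\lambda_i}+\frac{m+2\log(16r)+8.68(m+1)}n.$$

The last fraction is at most $\frac12+\log16+8.68<12$. Moreover, $m/n\le1/2$ and

$$\frac1n\sum_{i>r}\log\frac{\lambda_r}{\lambda_i}\ge\frac1n\sum_{i=1}^n\log\frac{\lambda_r}{\lambda_i}=\log\frac{\omega(B)}\rho.$$

This proves (4.2).

For $n=2$, we have $\omega(B)/\rho=\kappa(B)^{1/2}$ and $\omega_t\le\kappa(\tilde V_t^{-1}B)^{1/2}$. This gives (4.3). ∎

A geometric mean could hide good iterations behind very bad ones. When the memory is ample, the next result limits this possibility by bounding a nonnegative measure of the anisotropy of $\tilde V_t$ itself.

**Corollary 4.3.** *Under Assumption 1, if $l\ge n\log(1+\operatorname{tr}B/s^2)$, then with probability 1,*

$$\Big\langle\log\frac{\|\tilde V_t\|}{(\det\tilde V_t)^{1/n}}\Big\rangle\le\log\big(e^{16}\rho\,l^2\sqrt n\big).$$

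*Proof.* The ratio is at most $\|G_t\|^2$, so (4.4) settles the case $l\operatorname{tr}\Sigma<1$. Otherwise use the identity

$$\frac{\|\tilde V_t\|}{(\det\tilde V_t)^{1/n}}=\frac{\omega(B)}{\omega_t}\cdot\frac{\|G_t\|^2}{\operatorname{tr}\Sigma}\cdot\frac{\operatorname{tr}\Sigma_t}{\|p_t\|^2}\cdot\|p_t\|^2.$$

Theorem 4.2 bounds the average logarithm of the first factor. By (4.4), the second contributes at most $\log(2l)$.

The convexity argument of Step 2 shows that $\log^+$ of the third factor has conditional mean below $1.6$ and bounded conditional second moment. By the martingale strong law, it contributes at most $1.6$.

Finally, $\prod_{k=t-l}^{t-1}b_k^2=(\det G_t)^2\le\|G_t\|^{2n}$. Bernoulli's inequality gives $l\operatorname{tr}\Sigma\le\operatorname{tr}B/s^2$. Hence

$$\langle\log\|p_t\|^2\rangle\le\langle\log b_t^2\rangle\le\frac nl\log(1+l\operatorname{tr}\Sigma)\le1.$$

Adding the four bounds completes the proof. ∎

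*Remarks.* Take $B=\operatorname{diag}(\kappa,1)$, $s=0.1$, and $l=\lceil\log^2\kappa\rceil$, with $\kappa$ large. Corollary 4.3 gives $\langle\log\kappa(\tilde V_t)\rangle=O(\log\log\kappa)$. For each fixed $\epsilon>0$, it follows that

$$\kappa(\tilde V_t^{-1}B)\ge\kappa^{1-\epsilon}$$

outside a set of iterations of upper density $O(\log\log\kappa/\log\kappa)$.

Now feed the same scores and decay rate to (1.1). The limiting law of $B^{-1/2}V_tB^{-1/2}$ has mean $I$ and mean squared Frobenius deviation $6c/(2-c)$. This tends to zero as $\kappa\to\infty$. Truncation alone therefore changes the typical preconditioned condition number from $1+o(1)$ to at least $\kappa^{1-\epsilon}$.

## 5. Related work

The closest work is [8], which introduces QNG and derives its convergence guarantees from eigenvalue bounds on $\tilde V_t$. Those bounds do not compare $\tilde V_t$ with the Fisher. Hao, Cao, and Mou [7] observe that $\tilde V_t$ differs from a scalar matrix by rank at most $2l$. They argue that this correction is a poor low-rank approximation and replace it with a truncated eigendecomposition. Their rank restriction is vacuous when $l\ge n$, and we know of no earlier lower bound or stability analysis for QNG in that regime.

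Multiplicative rank-one updates of a covariance factor appear in evolution strategies [9], with a limited-memory version in [12]. For L-BFGS, Berahas, Curtis, and Zhou [2] show that aggregating old pairs, in place of discarding them, can reproduce the full-memory matrices. The measure $\omega$ comes from Dennis and Wolkowicz [4], and its role in preconditioning is studied in [10].

Several general ideas in our proofs are borrowed. Counting characteristic roots as a delay increases follows Cooke and Grossman [3]. Lemma 3.3 is a standard resolvent argument for Volterra equations [5]. Escape from an unstable equilibrium under noise is the theme of Pemantle [13], although his finite-dimensional theorem does not cover our limit. Comparing forward and backward path densities is familiar from the study of entropy production [11].

## 6. Concluding remarks

For Gaussian scores, the long-memory limit of QNG has an explicit stability threshold, and its stable equilibria improve the condition number by less than $\kappa_*\approx13.28$. In the plane, no choice of damping gives a geometric-mean improvement beyond $O(l^2)$. These results concern the Fisher approximation. They do not bound objective values, and they do not conflict with the convergence guarantees of [8].

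Theorem 3.4(c) does not describe the motion after the equilibrium is left. We have also not optimized the constants in section 4 or shown that the order $l^2$ is sharp. In particular, it remains open whether the improvement in the plane is bounded independently of $l$.

## Appendix A. Proof of Lemma 2.1

Put $h=t-l$. For $h\le k<t$,

$$G_{h,k+1}G_{h,k+1}^T=G_{h,k}G_{h,k}^T+(G_{h,k}p_k)(G_{h,k}p_k)^T.$$

Since $G_k=G_{k-l,h}G_{h,k}$, we have $G_{h,k}p_k=G_{k-l,h}^{-1}w_k$. This vector has norm at most $\|w_k\|$. Summing over $k$ proves the claim.

## Appendix B. Proof of Lemma 3.1

Since $\Phi_{h,k+1}=\Phi_{h,k}e^{P_k/l}$, telescoping gives

$$Z_{h,t}=\sum_{k=h}^{t-1}\Phi_{h,k}\big(e^{P_k/l}L_k^{-1}-I\big)G_{h,k}^{-1}.$$

We have $L_k^{-1}=I-\frac12p_kp_k^T+O(\|p_k\|^4)$ and $\|p_k\|\le\|w_k\|$. Therefore

$$e^{P_k/l}L_k^{-1}-I=-G_k^{-1}N_kG_k^{-T}+O(l^{-2}+\|w_k\|^4).$$

All coefficients are bounded by deterministic constants, and $w_k=O(l^{-1/2})$ in every $L^q$. This proves (3.1).

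The sum in (3.1) is a martingale sum. For martingale differences $D_k$ and $q\ge2$, Burkholder's inequality [6] implies

$$\Big\|\sum_kD_k\Big\|_{L^q}\le C_q\Big(\sum_k\|D_k\|_{L^q}^2\Big)^{1/2}.$$

Thus $Z_{h,t}=O(l^{-1/2})$ in $L^{40}$, and $\mathbb P[\|Z_{h,t}\|>\eta]=O(l^{-4})$. A union bound over the $O(l^3)$ pairs $(h,t)$ gives $\mathcal G_J$. The remaining claims follow from $G_{h,t}^{-1}=\Phi_{h,t}^{-1}(I+Z_{h,t})$ and the Lipschitz continuity of $\Phi(u)^{-1}$ and $\Omega(u)$.

## Appendix C. Proof of Lemma 3.2

Drop the indices and put $\sigma=a_i+a_j$.

If $\delta=0$, then $\Theta_{ij}=0$ and every zero of $\chi$ satisfies $z+\sigma=\sigma e^{-z}$. In the closed right half-plane this forces $z=0$. But $\chi(0)>0$, so there is no such zero.

Suppose $\delta>0$. Since $g''=\delta^2g$, two integrations by parts give $(z^2-\delta^2)\chi(z)=\Psi_1(z)$, where

$$\Psi_h(z)=z(z+\sigma)-(Dz+\delta S)e^{-hz},\qquad0\le h\le1.$$

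The zeros of $\Psi_h$ in the closed right half-plane are bounded uniformly in $h$, and $\Psi_h(0)\ne0$. The quadratic $\Psi_0$ has one positive and one negative zero.

Using $D^2-S^2=\sigma^2-\delta^2$, we find for real $y$ that

$$|\mathrm iy(\mathrm iy+\sigma)|^2-|\mathrm iDy+\delta S|^2=(y^2+\delta^2)(y^2-S^2).$$

The only possible imaginary zeros are therefore $\pm\mathrm iS$. They occur exactly when $e^{\mathrm ihS}(\sigma+\mathrm iS)=D-\mathrm i\delta$, that is, when

$$hS+\arctan(S/\sigma)+\arctan(\delta/D)\in2\pi\mathbb Z.\tag{C.1}$$

At such a zero,

$$-\operatorname{Re}\frac{\partial_z\Psi_h}{\partial_h\Psi_h}=\frac1{S^2}+\frac1{\sigma^2+S^2}-\frac{D^2}{S^2(D^2+\delta^2)}>0.$$

So the zero is simple and moves to the right as $h$ increases.

The left side of (C.1) increases from a value in $(0,\pi)$ to $\Theta_{ij}$. By Rouché's theorem, $\Psi_1$ has

$$1+2\,\#\{k\ge1:2\pi k<\Theta_{ij}\}$$

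zeros in the open right half-plane. The factor $z^2-\delta^2$ accounts for exactly one of them and has no imaginary zeros. Both claims follow.

## Appendix D. Proof of Lemma 3.3

For each entry, write $\chi=1+\hat g$. On $\operatorname{Re}z\ge-1$ we have $\hat g(z)=O(1/(1+|z|))$. By Lemma 3.2, there is $\beta\in(0,1/2)$ such that no $\chi$ vanishes on $|\operatorname{Re}z|\le2\beta$.

In the identity $1/\chi=1-\hat g+\hat g^2/\chi$, the last term is integrable on vertical lines in this strip. Fourier inversion and a contour shift give a kernel $H$ with $|H(u)|=O(e^{-2\beta|u|})$ such that

$$f=x+g*x\quad\Longrightarrow\quad x=f+H*f$$

for bounded, compactly supported $x$. If $\Theta<2\pi$, the contour can be moved arbitrarily far to the right, so $H$ vanishes on $(-\infty,0)$.

Extend the given $x$ by zero outside $[u_0-1,u_1]$. Put

$$\psi(u)=\eta+|x|_{u_0}e^{-\beta|u-u_0|}+|x|_{u_1}e^{-\beta|u-u_1|},\qquad M=\sup_u\frac{\|x(u)\|}{\psi(u)}<\infty.$$

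Note that $\psi(u-\tau)\le e^{\beta|\tau|}\psi(u)$.

The function $f=x+g*x$ is $O(|x|_{u_0})$ on $[u_0-1,u_0)$ and $O(|x|_{u_1})$ on $(u_1,u_1+1]$. It satisfies the hypothesis on $[u_0,u_1]$ and vanishes elsewhere. Hence $\|f\|=O(1+\epsilon_0M)\,\psi$.

Convolving with $H$ gives $M\le C'(1+\epsilon_0M)$, where $C'$ does not depend on $\epsilon_0$, $u_0$, or $u_1$. Taking $\epsilon_0=1/(2C')$ yields $M\le2C'$.

If $\Theta<2\pi$, the values of $x$ up to $u_1$ depend only on those of $f$ up to $u_1$. The same argument then applies without the last term of $\psi$.

## Appendix E. Proof of Lemma 4.1

Assume $y\ne0$, since otherwise $Q=0$. With $\hat p=p/\|p\|$ and $b=(1+\|p\|^2)^{1/2}$, we have $z=(b-1)(\hat p^Ty)\hat p$. For fixed $\hat p$ not orthogonal to $y$, the vector $z$ sweeps out a ray once as $\|p\|$ increases, and

$$\frac{d\log\|z\|}{d\log\|p\|}=1+\frac1b\ge1.$$

Each ray arises from at most two directions $\hat p$. In polar coordinates this gives, for nonnegative $\Gamma$,

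$$\int\Gamma(z)\frac{dp}{\|p\|^n}\le2\int\Gamma(z)\frac{dz}{\|z\|^n}.$$

Put $\psi(\zeta)=\min\{\zeta,1/\zeta\}$. Using polar coordinates in $z'$, with radius $x$,

$$\int Q(p\mid y)\,dp\le\frac18\int\varphi(y''+z'')\int_0^\infty\psi\Big(\frac l{\sqrt\nu}\Big(x+\frac{\|z''\|^2}x\Big)\Big)\frac{dx}x\,dz''.$$

The inner integral is invariant under $x\mapsto\|z''\|^2/x$, so it is twice its part over $x\ge\|z''\|$. On that part, the argument of $\psi$ lies between $lx/\sqrt\nu$ and twice this value. The inner integral is therefore at most

$$4\int_0^\infty\psi(\zeta)\frac{d\zeta}\zeta=8.$$

Since $\varphi$ integrates to one, the claim follows.
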